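# Recovering a Graph from Its p-Conductance Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

The *p*-conductance $\mathcal C_p(\mu,\nu)$ is the least *p*-Dirichlet seminorm of a potential that separates two probability measures on a weighted graph. We fix the graph and one pair of measures, let $p$ vary, and ask what this function of one variable determines. With no genericity assumption, we prove that its restriction to an interval determines the weighted distribution of edge differences of the optimal potential, for every $p$ in that interval. For every 3-connected weighted graph and almost every pair of measures, it determines the graph, the weights, and $\mu-\nu$ up to sign, among all graphs with no more vertices. The same holds for two nonadjacent labeled vertices and almost all weights. Among graphs with at most $n$ vertices and $m$ edges, $m+n$ random exponents suffice. We also show that the function is generically not elementary. The proofs rest on an independence theorem for the edge energies along the path of minimizers.

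## 1 Introduction

Many measures of separation in a graph belong to one family indexed by an exponent. Between two vertices, *p*-resistance and *p*-modulus pass from minimum cut through effective resistance to shortest paths (Alamgir & von Luxburg, 2011; Albin et al., 2015). Anonymous (n.d.) extends the family to a pair of class measures and uses its minimizing potentials for semi-supervised learning. In this literature $p$ is a parameter to be chosen, and the known results on varying it concern continuity, monotonicity and limits.

In parallel, inverse problems ask when measurements determine a network. Circular planar networks can be recovered, up to electrical equivalence, from their boundary response (Curtis et al., 1998), and Johnson (2012) extends recovery to nonlinear conductors. Chen (2026) shows that for $1<p<\infty$, $p\ne2$, even three-terminal responses cannot be reproduced by networks of bounded size. These works fix the edge law and vary the boundary data. For a fixed exponent, one pair of measures yields only one number.

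Here we fix the measures and vary the exponent: **what does the profile $p\mapsto\mathcal C_p(\mu,\nu)$ determine about the graph?**

On a tree the dual flow does not depend on $p$, so the question reduces to exponential sums. This is the setting of Kuperberg (2011), who classified the linear relations among *p*-norms of fixed vectors. With cycles, the minimizer moves along an implicitly defined curve, and edges might compensate for one another.

The idea behind our answer is that optimality forbids such compensation. The differences and the currents satisfy complementary linear constraints. These leave the curve exactly the smallest transcendence degree permitted by a theorem of Ax (1971), so there is no room for an additive relation among distinct edge energies.

### 1.1 Our contributions

**Structural contributions.** We prove that the *p*-th powers of distinct monomials in the optimal edge differences are linearly independent (Theorem 3.3). Hence equal profiles force equal distributions of edge differences, for all graphs, weights and labels (Theorem 3.4).

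**Reconstruction.** Under an explicit condition on the potential at a single exponent, we classify all instances with a given profile (Theorem 3.7) and recover the graph (Theorem 3.8). The condition holds for almost all labels, for almost all weights on 2-connected graphs, and for certain heat-diffused labels (Proposition 3.9).

**Sampling and closed forms.** Finitely many exponents suffice for reconstruction (Theorem 4.1). We also prove a precise version of the remark in Anonymous (n.d.) that the program has no closed-form solution (Theorem 4.2).

Applying Ax's theorem to powers is an idea of Zilber (2003) and Bays et al. (2010). Our final step, from cut spaces to graphs through Whitney's theorem, follows Gortler et al. (2019) and Connelly et al. (2020). They start from the unlabeled edge lengths of a generic configuration, whereas we must first extract those lengths from the profile. Our theorems concern exact values, and we make no claim of numerical stability.

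**Organization.** Section 2 defines the profile. Section 3 states the independence and reconstruction theorems, and Section 4 treats sampling and closed forms. Section 5 gives examples and Section 6 lists open questions. Proofs are in the appendices.

## 2 Background and Problem Formulation

### 2.1 Preliminaries

An *instance* $\mathcal I=(G,\mu,\nu)$ consists of a finite connected simple graph $G=(V,E,w)$ with positive weights, and probability measures $\mu\ne\nu$ on $V$. Write $n=|V|$, $m=|E|$ and $b=\mu-\nu$. Let $B$ be an oriented incidence matrix, $W=\operatorname{diag}(w)$, and $L=BWB^\top$. Put

$$
\mathcal D=\operatorname{im}B^\top,\qquad
\mathcal A=\{B^\top\varphi:b^\top\varphi=1\},\qquad
U=\{B^\top\varphi:b^\top\varphi=0\}.
$$

The affine space $\mathcal A$ is a translate of $U$, and it linearly spans the cut space $\mathcal D$. Also $U^\perp=\{J:BJ\in\mathbb Rb\}$. For $1\le p<\infty$, the *p*-conductance of Anonymous (n.d.) is

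$$
\mathcal C_p(\mathcal I)=\min_{v\in\mathcal A}\Big(\sum_{e\in E}w_e|v_e|^p\Big)^{1/p}. \tag{1}
$$

For $p>1$ the minimizer $v(p)$ is unique. Its coordinates are the edge differences of the optimal potential. It is characterized by

$$
v(p)\in\mathcal A,\qquad J(p):=w\operatorname{sign}(v(p))\,|v(p)|^{p-1}\in U^\perp. \tag{2}
$$

We call $J(p)$ the current. Products, quotients, logarithms and real powers of vectors are taken coordinatewise. For an integer vector $\psi$ we write $a^\psi=\prod_e a_e^{\psi_e}$ and call it a *monomial* in $a$; negative exponents are allowed. Objects belonging to a second instance carry tildes.

### 2.2 The conductance profile

The *profile* of $\mathcal I$ is the function $p\mapsto\mathcal C_p(\mathcal I)$. Its *gradient distribution* at $p>1$ is the measure

$$
\Gamma_p(\mathcal I)=\sum_{e:\,v_e(p)\ne0}w_e\,\delta_{|v_e(p)|}.
$$

Since $\mathcal C_p^p=\int t^p\,d\Gamma_p(t)$, the profile records just one moment of each $\Gamma_p$.

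A nonempty open interval in $(1,\infty)$ is *regular* for $\mathcal I$ if the sign vector of $v(p)$ is constant on it.

**Lemma 2.1.** *The minimizer $v(p)$ is continuous on $(1,\infty)$ and real analytic on each regular interval. Given finitely many instances, every nonempty open subinterval of $(1,\infty)$ contains an interval regular for all of them.*

## 3 Theoretical properties of the conductance profile

We first summarize the two main conclusions.

**Theorem 3.1** (Gradient distributions, informal statement). *Two instances with the same profile have the same gradient distribution at every $p$.*

**Theorem 3.2** (Reconstruction, informal statement). *Let $G$ be a 3-connected weighted graph. For almost every $(\mu,\nu)$, the profile on any interval determines $G$, its weights and $\pm(\mu-\nu)$ among all instances with no more vertices.*

The precise versions appear in Sections 3.1 and 3.2. Appendix A contains their proofs and that of Lemma 2.1.

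### 3.1 Independence and gradient distributions

For distinct positive constants $g_i$, the functions $g_i^p$ are linearly independent. The same is true of optimal edge differences, although they depend on $p$.

**Theorem 3.3** (Independence). *Let $I$ be regular for each of finitely many instances. Consider the functions $|v_e(p)|$, over all edges of these instances for which $v_e\ne0$ on $I$. Let $g_1,\dots,g_s$ be monomials in them that are distinct as functions on $I$. Then*

$$
g_1(p)^p,\ \dots,\ g_s(p)^p
$$

*are linearly independent over $\mathbb R$, and even over the field generated over $\mathbb R$ by $p$ and the functions $\log|v_e(p)|$.*

**Theorem 3.4** (The profile determines the gradient distributions). *For any two instances and any open interval $I\subset(1,\infty)$,*

$$
\mathcal C_p(\mathcal I)=\mathcal C_p(\widetilde{\mathcal I})\ \text{ for all }p\in I
\quad\Longleftrightarrow\quad
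\Gamma_p(\mathcal I)=\Gamma_p(\widetilde{\mathcal I})\ \text{ for all }p\in I.
$$

For example, the profile near $p=2$ determines the total variation and the largest edge difference of the quadratic potential. With unit weights it determines the whole multiset of nonzero absolute edge differences.

### 3.2 Foldings and reconstruction

**Definition 3.5.** A vector $v\in\mathbb R^E$ is *nonresonant* if it has no zero coordinate and $|v|^\psi\ne1$ for all $\psi\in\mathbb Z^E\setminus\{0\}$. An instance is *nonresonant at* $q>1$ if $v(q)$ is nonresonant. It is *generic* if it is nonresonant at every rational $q>1$.

At $q=2$ this is a condition on the explicit vector $v(2)=B^\top L^\dagger b/(b^\top L^\dagger b)$. For rational data it can be checked by factoring the coordinates.

**Definition 3.6.** The instance $\widetilde{\mathcal I}$ *folds onto* $\mathcal I$ if there is a matrix $M\in\{0,\pm1\}^{\widetilde E\times E}$, with at most one nonzero entry per row, such that $M^*:=W^{-1}M^\top\widetilde W$ satisfies

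$$
M^*M=\mathrm{Id},\qquad M\mathcal A\subset\widetilde{\mathcal A},\qquad M^*\widetilde{\mathcal A}\subset\mathcal A. \tag{3}
$$

Thus each edge of $G$ corresponds to a group of edges of $\widetilde G$ with the same total weight. The map $M$ copies differences to the groups, the map $M^*$ averages over them, and both preserve feasibility.

**Theorem 3.7** (Classification). *Let $\mathcal I$ be nonresonant at $q$, and let $\widetilde{\mathcal I}$ be any instance. The following are equivalent.*

*(a) The two profiles agree on a neighborhood of $q$.*

*(b) $\widetilde{\mathcal I}$ folds onto $\mathcal I$.*

*(c) The two profiles agree on $[1,\infty)$.*

**Theorem 3.8** (Reconstruction). *Let $\mathcal I$ be nonresonant at $q$, and let $\widetilde{\mathcal I}$ have the same profile near $q$. Assume one of the following:*

*(i) $\widetilde n\le n$;*

*(ii) $\widetilde m\le m$;*

*(iii) both graphs have unit weights and $\widetilde G$ is 2-connected.*

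*Then there is a weight-preserving bijection $E\to\widetilde E$ under which cycles correspond to cycles. If $G$ is 3-connected, the bijection is induced by a graph isomorphism that carries $\mu-\nu$ to $\pm(\widetilde\mu-\widetilde\nu)$.*

The second instance need not be generic, and case (iii) places no bound on its size. Since (1) depends on the measures only through $\pm(\mu-\nu)$, nothing more about them can be recovered.

We say that $b$ is *edge-supported* if its support consists of the two ends of an edge.

**Proposition 3.9** (Sources of nonresonance).

*(a) For every connected weighted graph, $(G,\mu,\nu)$ is generic for Lebesgue-almost every pair $(\mu,\nu)$.*

*(b) If $(V,E)$ is 2-connected and $b$ is not edge-supported, the instance is generic for almost every $w$.*

*(c) Let $n\ge3$, and let $w,\mu,\nu$ be rational. Suppose that the $n-1$ positive eigenvalues of $L$ are linearly independent over $\mathbb Q$, and that $b$ is orthogonal to none of their eigenvectors. Then $(G,e^{-tL}\mu,e^{-tL}\nu)$ is nonresonant at $2$ for every rational $t>0$.*

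Part (b) includes two nonadjacent labeled vertices. Part (c) concerns the diffusion preprocessing used in *p*-conductance learning.

## 4 Sampling and closed forms

The proofs for this section are in Appendix B.

### 4.1 Finitely many exponents

On a given graph, the pair $(w,b)$ has $m+n-1$ real parameters. One additional measurement identifies both these parameters and the graph.

**Theorem 4.1** (Sampling). *Let $\mathcal I$ be generic. For almost every $(p_1,\dots,p_{m+n})\in(1,\infty)^{m+n}$, the following holds. If $\widetilde{\mathcal I}$ has at most $n$ vertices and at most $m$ edges, and*

$$
\mathcal C_{p_i}(\widetilde{\mathcal I})=\mathcal C_{p_i}(\mathcal I),\qquad i=1,\dots,m+n,
$$

*then the conclusions of Theorem 3.8 hold.*

### 4.2 The profile is not elementary

An analytic function is *elementary* on an interval if it is algebraic over the last field in a tower of fields of meromorphic functions

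$$
T_0=\mathbb C(p),\qquad T_i=T_{i-1}(u_i,e^{u_i})\quad(1\le i\le s), \tag{4}
$$

where each $u_i$ is analytic and either $u_i$ or $e^{u_i}$ is algebraic over $T_{i-1}$. Locally, this includes every finite formula built from algebraic operations, exponentials and logarithms.

Two edges are *in series* if their coordinates are proportional as linear forms on $U^\perp$. No two edges are in series when $G$ is 3-connected, because each edge lies on a cycle avoiding any other given edge. The same holds when $b=\delta_s-\delta_t$ and $G+st$ is 3-connected.

**Theorem 4.2** (No closed form). *Let $\mathcal I$ be nonresonant at $q$. Suppose that $b$ is not edge-supported and that no two edges are in series. Then neither the profile nor any $v_e(p)$ is elementary on any subinterval of a regular interval containing $q$.*

## 5 Examples

**A Wheatstone bridge.** Take vertices $s,a,c,t$, measures $\mu=\delta_s$ and $\nu=\delta_t$, and five edges with

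$$
(w_{sa},w_{sc},w_{ac},w_{at},w_{ct})=(2,1,1,4,5).
$$

The quadratic potential takes the values $1,\frac5{16},\frac3{16},0$ at $s,a,c,t$. Its differences are $\frac{11}{16},\frac{13}{16},\frac18,\frac5{16},\frac3{16}$, which are multiplicatively independent. Hence exactly the instances that fold onto this bridge share its profile, and the profile is not elementary near $2$.

**Reconstruction can fail without nonresonance.** Let $H$ be a $d$-regular bipartite graph with parts of size $k$. Join a new vertex $s$ to one part and a new vertex $t$ to the other. Use unit weights and $b=\delta_s-\delta_t$. A potential constant on each part satisfies (2), which gives

$$
\mathcal C_p^p=k\big(2+d^{-1/(p-1)}\big)^{1-p}.
$$

All choices of $H$, including the 3-connected ones, therefore share a profile. They also share their gradient distributions, as Theorem 3.4 requires.

**Proper foldings occur.** Let $b=\delta_s-\delta_t$ with $s,t$ nonadjacent. Glue two copies of $G$ at $s$ and $t$, and halve all weights. The profile is unchanged, so Theorem 3.8 needs a hypothesis such as (i)–(iii).

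## 6 Future directions

Two questions remain open.

1. Is a random unweighted graph with two nonadjacent labeled vertices nonresonant at $2$ with high probability? This would make almost every graph identifiable from one two-point profile.
2. How accurately must the samples in Theorem 4.1 be known, and can the graph be recovered from them efficiently?

## Broader Impact Statement

An exact conductance profile can identify the underlying similarity graph, so it should not be assumed to be an anonymous summary. We have not shown that rounded values disclose comparable information.

## References

M. Alamgir and U. von Luxburg. Phase transition in the family of p-resistances. *NeurIPS*, 2011.

N. Albin, M. Brunner, R. Perez, P. Poggi-Corradini, and N. Wiens. Modulus on graphs as a generalization of standard graph theoretic quantities. arXiv:1504.02418, 2015.

Anonymous. Graph-based semi-supervised learning via p-conductances. Manuscript under review, n.d.

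J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268, 1971.

M. Bays, J. Kirby, and A. J. Wilkie. A Schanuel property for exponentially transcendental powers. *Bulletin of the London Mathematical Society*, 42, 2010.

Y. Chen. Exact incompressibility and an approximation lower bound for three-terminal power-law networks. arXiv:2612.22878, 2026.

T. Y. Chow. What is a closed-form number? *American Mathematical Monthly*, 106, 1999.

R. Connelly, S. J. Gortler, and L. Theran. Reconstruction in one dimension from unlabeled Euclidean lengths. arXiv:2007.06550, 2020.

E. B. Curtis, D. Ingerman, and J. A. Morrow. Circular planar graphs and resistor networks. *Linear Algebra and its Applications*, 283, 1998.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

S. J. Gortler, L. Theran, and D. P. Thurston. Generic unlabeled global rigidity. *Forum of Mathematics, Sigma*, 7, 2019.

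W. Johnson. Circular planar resistor networks with nonlinear and signed conductors. arXiv preprint, 2012.

G. Kuperberg. Norms as a function of p are linearly independent in finite dimensions. arXiv:1102.5026, 2011.

S. Lang. *Algebra*, revised third edition. Springer, 2002.

E. D. Sontag. For differential equations with r parameters, 2r+1 experiments are enough for identification. *Journal of Nonlinear Science*, 12, 2002.

H. Whitney. 2-isomorphic graphs. *American Journal of Mathematics*, 55, 1933.

A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society*, 9, 1996.

B. Zilber. Raising to powers in algebraically closed fields. *Journal of Mathematical Logic*, 3, 2003.

## A Proofs from Sections 2 and 3

Write $\operatorname{td}_k$ for transcendence degree over $k$. We use four classical results.

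- **Ax's theorem** (Ax, 1971, Theorem 3). Let $k=\mathbb R$ or $\mathbb C$. If $N\ge1$ analytic $k$-valued functions $z_1,\dots,z_N$ on an interval are $\mathbb Q$-linearly independent modulo constants, then $\operatorname{td}_k k(z,e^z)\ge N+1$.
- **Linear disjointness** (Lang, 2002, Chapter VIII, §4). Let $F,K$ be finitely generated extensions of $\mathbb R$ inside one field, with $\mathbb R$ algebraically closed in $K$. If $\operatorname{td}_F FK=\operatorname{td}_{\mathbb R}K$, then elements of $F$ that are linearly independent over $\mathbb R$ remain so over $K$.
- **Whitney's theorem** (Whitney, 1933). Suppose that cycles correspond under an edge bijection between two simple graphs without isolated vertices. If one graph is 3-connected, the bijection is induced by an isomorphism.
- **The Lindemann–Weierstrass theorem.** Exponentials of $\mathbb Q$-linearly independent algebraic numbers are algebraically independent over $\overline{\mathbb Q}$.

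*Proof of Lemma 2.1.* The minimizers are locally bounded in $p$, and their limit points are minimizers. Uniqueness therefore gives continuity. In a given interval, choose an exponent that maximizes the total number of nonzero coordinates over all the instances. Nearby, those coordinates keep their signs, and by maximality no others become nonzero. This gives a common regular interval.

Now let $I$ be any common regular interval. Concatenate the minimizers, delete their zero coordinates, and orient the remaining edges so that all coordinates are positive. Let $E_*$ index these coordinates. Let $U_*\subset\mathbb R^{E_*}$ consist of the vectors in the direct sum of the spaces $U$ that vanish on the deleted coordinates. By (2), for $p,q\in I$,

$$
v(p)>0,\qquad v(p)-v(q)\in U_*,\qquad J(p)=w\,v(p)^{p-1}\in U_*^\perp. \tag{5}
$$

Let the columns of $Q$ be a basis of $U_*$. Fix $q$ and write $v(p)=v(q)+Qc(p)$. The Jacobian of $Q^\top J$ with respect to $c$ is

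$$
(p-1)\,Q^\top\operatorname{diag}(J/v)\,Q,
$$

which is positive definite. The analytic implicit function theorem shows that $v$ is analytic. If $U_*=0$, then $v$ is constant. □

The next three lemmas concern the system (5). We work inside the fraction field of the real analytic functions on $I$, in which $\mathbb R$ is algebraically closed. Set

$$
x=\log v,\qquad y=\log J=\log w+(p-1)x,\qquad P=vJ=w\,v^p,
$$

$$
F=\mathbb R(p,x),\qquad K=\mathbb R(v,J).
$$

Let $\Lambda=\{\psi\in\mathbb Z^{E_*}:P^\psi\text{ is constant}\}$. Since $P>0$, the group $\mathbb Z^{E_*}/\Lambda$ is torsion-free. Denote its rank by $\rho$. Then $\mathbb R(P)$ is generated by $\rho$ monomials in $P$.

**Lemma A.1.** *The field $K$ is algebraic over $\mathbb R(P)$. In particular, $\operatorname{td}_{\mathbb R}K\le\rho$.*

*Proof.* A finitely generated extension in characteristic zero is algebraic exactly when it has no nonzero derivation over the base field. Let $D:K\to K$ be a derivation that vanishes on $\mathbb R(P)$.

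The constraints in (5) are affine equations with real coefficients. Applying $D$ to them gives $Dv\in U_*\otimes K$ and $DJ\in U_*^\perp\otimes K$. Moreover, $DP_e=0$ gives $DJ_e=-(J_e/v_e)Dv_e$. Hence

$$
0=\sum_e Dv_e\,DJ_e=-\sum_e\frac{J_e}{v_e}(Dv_e)^2.
$$

Each $Dv_e$ is real-valued away from its poles, and $J_e/v_e>0$. Thus $Dv=0$ and $DJ=0$, so $D=0$. □

**Lemma A.2.** $\operatorname{td}_F FK=\operatorname{td}_{\mathbb R}K=\rho$.

*Proof.* Among the functions $x_e,y_e$, choose a basis $z_1,\dots,z_N$ of their $\mathbb Q$-span modulo constants. Then

$$
x=x^0+Xz,\qquad y=y^0+Yz,
$$

with constant real vectors $x^0,y^0$ and rational matrices $X,Y$. Since $\log P=x+y$, an integer vector $\psi$ lies in $\Lambda$ exactly when $\psi^\top(X+Y)=0$. Thus $\operatorname{rank}(X+Y)=\rho$.

The identity $y=\log w+(p-1)x$ becomes

$$
\big(Y-(p-1)X\big)z=\log w-y^0+(p-1)x^0. \tag{6}
$$

The matrix in (6) is polynomial in $p$ and equals $X+Y$ at $p=0$. Its rank over $\mathbb R(p)$ is therefore at least $\rho$. Only this matrix is evaluated at $p=0$; the minimizer is not continued there. As $F=\mathbb R(p,z)$, it follows that

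$$
\operatorname{td}_{\mathbb R}F\le1+N-\rho.
$$

The field $FK$ contains $z$ and $e^z$, so $\operatorname{td}_{\mathbb R}FK\ge N+1$ by Ax's theorem. When $N=0$, this bound holds because $p\in F$. With Lemma A.1 we obtain

$$
N+1\le\operatorname{td}_{\mathbb R}F+\operatorname{td}_F FK
\le(1+N-\rho)+\operatorname{td}_{\mathbb R}K\le N+1.
$$

Equality must hold in each bound used. □

**Lemma A.3.** *If $\psi\in\Lambda$, then $v^\psi\equiv1$.*

*Proof.* Since $P^\psi=w^\psi\exp(p\,\psi^\top x)$ is constant, $\psi^\top x=\kappa/p$ for some real $\kappa$. We show that $\kappa=0$.

Let a dot denote $d/dp$. We have $\dot v=Q\dot c$, $\dot J=J\,(x+(p-1)\dot x)$, and $Q^\top\dot J=0$. Solving for $\dot c$ gives

$$
(p-1)\dot x=-\operatorname{diag}(v)^{-1}Q\big(Q^\top\operatorname{diag}(J/v)Q\big)^{-1}Q^\top\operatorname{diag}(J)\,x, \tag{7}
$$

where the right side is zero if $U_*=0$. The matrix multiplying $x$ has entries in $K$.

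Let $\mathcal X$ be the real span of the $x_e$, and let $\mathcal R=\mathcal X\cap\mathbb R(p)$. Take $f\in\mathcal R$. The function $(p-1)\dot f$ lies in $\mathbb R(p)\subset F$, and by (7) it is a $K$-linear combination of the $x_e$. Lemma A.2 and linear disjointness show that it is a real linear combination of them.

Thus $\mathcal R$ is stable under $(p-1)\,d/dp$. This operator raises the order of a pole at $0$ by one. Since $\mathcal R$ is finite-dimensional, none of its elements has such a pole. As $\kappa/p\in\mathcal R$, we conclude that $\kappa=0$. □

*Proof of Theorem 3.3.* Choose a basis $\psi_1,\dots,\psi_\rho$ of a complement of $\Lambda$ in $\mathbb Z^{E_*}$, and put $h_i=(v^{\psi_i})^p$. Then $\mathbb R(P)=\mathbb R(h_1,\dots,h_\rho)$. By Lemmas A.1 and A.2, the $h_i$ are algebraically independent over $F$.

By Lemma A.3, each $g_j$ equals $\prod_i(v^{\psi_i})^{a_{ji}}$ for some $a_j\in\mathbb Z^\rho$. Distinct functions have distinct vectors $a_j$. The functions $g_j^p=h^{a_j}$ are therefore distinct monomials in algebraically independent elements, so they are linearly independent over $F$. □

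*Proof of Theorem 3.4.* Equal distributions have equal *p*-th moments. Conversely, suppose that the profiles agree on $I$. On any common regular subinterval,

$$
\sum_{e\in E}w_e|v_e(p)|^p-\sum_{f\in\widetilde E}\widetilde w_f|\widetilde v_f(p)|^p=0. \tag{8}
$$

Discard the zero terms and group together equal functions. By Theorem 3.3, the coefficients in each group sum to zero. Hence the gradient distributions agree on the subinterval.

Such subintervals have dense union in $I$. If $h$ is continuous and $h(0)=0$, then $\int h\,d\Gamma_p=\sum_e w_eh(|v_e(p)|)$ is continuous in $p$. The equality therefore extends to all of $I$. □

For reconstruction we need two more lemmas.

**Lemma A.4.** *Let $\mathcal I$ be nonresonant at $q$. Then $q$ lies in a regular interval. If $I_q$ is any such interval, no nonzero polynomial function on $\mathcal A\times U^\perp$ vanishes at $(v(p),J(p))$ for all $p$ in an open subinterval of $I_q$.*

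*Proof.* No coordinate of $v(q)$ vanishes, so continuity gives a regular interval containing $q$. Apply the preceding lemmas to this one instance on $I_q$. Nonresonance and Lemma A.3 give $\Lambda=0$. Lemma A.2 then gives

$$
\operatorname{td}_{\mathbb R}K=m=\dim(\mathcal A\times U^\perp).
$$

Thus $m$ affine coordinates on this space are algebraically independent along the path. By analyticity, they remain so on every open subinterval. □

**Lemma A.5.**

*(a) The edge coordinates are nonzero, pairwise nonproportional linear forms on $\mathcal D$. Almost every vector of $\mathcal D$ is nonresonant.*

*(b) If $b$ is not edge-supported, the edge coordinates are nonconstant and pairwise nonproportional on $\mathcal A$. Almost every vector of $\mathcal A$ is then nonresonant.*

*(c) If $G$ is 2-connected, no coordinate projection other than $0$ and $\mathrm{Id}$ preserves $\mathcal D$.*

*Proof.* The first assertion of (a) holds because $G$ has no loops or parallel edges. Restricting linear forms from $\mathcal D$ to $\mathcal A$ is injective. The forms that become constant are the multiples of $B^\top\varphi\mapsto b^\top\varphi$, which proves the first assertion of (b).

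In both cases, unique factorization shows that $v^{2\psi}=1$ is not an identity when $\psi\ne0$. The resonant vectors therefore lie in a countable union of proper algebraic subsets.

For (c), a coordinate projection that preserves $\mathcal D$ also preserves the circulation space $\mathcal D^\perp$. Any two edges of a 2-connected graph lie on a common cycle. Choose a cycle through one retained edge and one deleted edge. Its circulation projects to a nonzero vector supported on a forest, which cannot be a circulation. □

*Proof of Theorem 3.7.* The implication (c)⇒(a) is immediate.

(b)⇒(c). The condition $M^*M=\mathrm{Id}$ says that the weights in the group corresponding to $e$ sum to $w_e$. Hence $M$ preserves the weighted *p*-norm. By Jensen's inequality, $M^*$ does not increase it. The inclusions in (3) now show that the minima in (1) are equal.

(a)⇒(b). Choose a common regular interval $I\subset I_q$ on which the profiles agree. The functions $|v_e|$ take distinct values at $q$, so by analyticity they are distinct on $I$.

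Apply Theorem 3.3 to (8). Each nonzero $\widetilde v_f$ equals $\pm v_e$ on $I$ for exactly one $e$, and the weights of the edges assigned to $e$ sum to $w_e$. This defines a matrix $M$ of the required form with

$$
M^*M=\mathrm{Id},\qquad \widetilde v(p)=Mv(p),\qquad
\widetilde J(p)=\widetilde WMW^{-1}J(p)=(M^*)^\top J(p).
$$

The conditions $Mv\in\widetilde{\mathcal A}$ and $(M^*)^\top J\in\widetilde U^\perp$ are affine equations that hold along the path. By Lemma A.4 they hold on all of $\mathcal A\times U^\perp$. The first gives $M\mathcal A\subset\widetilde{\mathcal A}$. Transposing the second gives $M^*\widetilde U\subset U$. Since $M^*\widetilde v(p)=v(p)$, it follows that $M^*\widetilde{\mathcal A}\subset\mathcal A$. □

*Proof of Theorem 3.8.* Take $M$ from Theorem 3.7. It is injective, and taking spans in (3) gives $M\mathcal D\subset\widetilde{\mathcal D}$ and $M^*\widetilde{\mathcal D}\subset\mathcal D$. We claim that $M$ is a signed permutation matrix.

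In case (i), counting dimensions gives $M\mathcal D=\widetilde{\mathcal D}$. A zero row, or two nonzero entries in one column, would contradict Lemma A.5(a) for $\widetilde G$.

In case (ii), each column has a nonzero entry and each row has at most one. The claim follows from $\widetilde m\le m$.

In case (iii), $M^\top M=\mathrm{Id}$, so each column has exactly one nonzero entry. Then $MM^*$ is the coordinate projection onto the nonzero rows, and it preserves $\widetilde{\mathcal D}$. By Lemma A.5(c), there is no zero row.

In all cases, therefore, $M^*=M^{-1}$, the weights correspond, and $M\mathcal A=\widetilde{\mathcal A}$. Consequently $M\mathcal D^\perp=\widetilde{\mathcal D}^\perp$. Cycles are the minimal supports of nonzero circulations, so they correspond as well.

If $G$ is 3-connected, identify the graphs by Whitney's theorem and give them the same orientation. Then $M$ is a diagonal sign matrix that preserves circulations. A circulation supported on a cycle is unique up to scale, so the signs are constant on every cycle. Any two edges lie on a common cycle, so $M=\pm\mathrm{Id}$. Thus $\widetilde{\mathcal A}=\pm\mathcal A$, which means $\widetilde b=\pm b$. □

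*Proof of Proposition 3.9.* For (a) and (b) it suffices to fix one rational $q>1$. We use the fact that a smooth map into $\mathbb R^d$ sends null subsets of $d$-manifolds, and all manifolds of smaller dimension, to null sets.

(a) By (2), $BJ$ is a multiple of $b$. Pairing with the optimal potential gives

$$
b=\Theta(v(q)),\qquad
\Theta(v):=\frac{B\big(w\operatorname{sign}(v)|v|^{q-1}\big)}{\sum_e w_e|v_e|^q}.
$$

The map $\Theta$ sends $\mathcal D\setminus\{0\}$ to $\mathbf 1^\perp$, and both spaces have dimension $n-1$. It is smooth on each of the finitely many relatively open cones on which the sign vector is fixed. By Lemma A.5(a), it sends the resonant vectors to a null set. The preimage of this set under $(\mu,\nu)\mapsto\mu-\nu$ is also null.

(b) Fix a sign vector that occurs for $v(q)$. Let $Z\subsetneq E$ be its zero set, and put $R=\mathbb R^{E\setminus Z}\subset\mathbb R^E$. Off $Z$ we have $w_e=|J_e|/|v_e|^{q-1}$. The weights producing this sign vector are therefore a smooth image of a relatively open set of triples

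$$
(v,J,w|_Z)\in(\mathcal A\cap R)\times(U^\perp\cap R)\times\mathbb R^Z.
$$

This space has dimension $\dim(U\cap R)+\dim(U^\perp\cap R)+|Z|\le m$. If the inequality is strict, its image is null.

If equality holds, then $R=(U\cap R)\oplus(U^\perp\cap R)$, so the coordinate projection onto $R$ preserves $U$. It also fixes a point of $\mathcal A$, and hence preserves $\mathcal D$. Lemma A.5(c) forces $Z=\varnothing$. In that case the triples with resonant $v$ form a null set by Lemma A.5(b), and so does their image.

(c) Let $b_2,\dots,b_n$ be the components of $b$ in the eigenspaces of the positive eigenvalues $\lambda_2,\dots,\lambda_n$. They form a basis of $\mathbf 1^\perp$ with real algebraic entries. The diffused source is $\sum_k\theta_kb_k$, where $\theta_k=e^{-t\lambda_k}$. By the Lindemann–Weierstrass theorem, the $\theta_k$ are algebraically independent.

The formula for $v(2)$ gives $v_e(2)=\ell_e(\theta)/r(\theta)$, where all coefficients are real algebraic. By Lemma A.5(a), the $\ell_e$ are nonzero, pairwise nonproportional linear forms. The denominator $r$ is a positive definite quadratic form in at least two variables, so it is irreducible over $\mathbb R$.

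Algebraic independence shows that no $\ell_e(\theta)$ vanishes. It also turns a relation $v(2)^{2\psi}=1$ into an identity of rational functions. Unique factorization then gives $\psi=0$. □

## B Proofs from Section 4

*Proof of Theorem 4.1.* We use a dimension count of the kind in Sontag (2002). The real field with exponentiation is o-minimal (Wilkie, 1996), so its definable subsets of $\mathbb R$ are finite unions of points and intervals. In such a structure, a definable set with finite fibers over a $d$-dimensional base has dimension at most $d$, and projections do not raise dimension (van den Dries, 1998, Chapter 4).

Fix one of the finitely many possible graphs $\widetilde G$. The parameter $\theta=(\widetilde w,\widetilde b)$ ranges over a semialgebraic set of dimension at most $m+n-1$. By (1), the sets

$$
Z_\theta=\{p>1:\mathcal C_p(\widetilde{\mathcal I}_\theta)=\mathcal C_p(\mathcal I)\}
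$$

form a definable family. If $Z_\theta$ has nonempty interior, it contains a neighborhood of a rational number, and Theorem 3.8 applies. Otherwise $Z_\theta$ is finite. The definable set

$$
\{(\theta,p_1,\dots,p_{m+n}):Z_\theta\text{ has empty interior and every }p_i\in Z_\theta\}
$$

thus has finite fibers over $\theta$. Its projection to $\mathbb R^{m+n}$ has dimension at most $m+n-1$ and is therefore null. Taking the union over $\widetilde G$ completes the proof. □

*Proof of Theorem 4.2.* The induction below adapts the tower argument of Chow (1999), with Ax's theorem in place of Schanuel's conjecture. Use the notation of Appendix A on $I_q$, with edges oriented so that $v>0$.

On $\mathcal A\times U^\perp$, the $2m$ functions $v_e,J_e$ are nonconstant, pairwise nonproportional affine functions. This follows from Lemma A.5(b) and the absence of edges in series. By unique factorization and Lemma A.4, no nontrivial monomial in $(v,J)$ is constant along the path. Hence the $2m$ functions $x_e,y_e$ are $\mathbb Q$-linearly independent modulo constants.

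Take a tower (4) on a subinterval. Omit every step in which both $u_i$ and $e^{u_i}$ are algebraic over $T_{i-1}$. This does not change the algebraic closures, and afterwards $\operatorname{td}_{\mathbb C}T_i=i+1$. We prove by induction that

$$
x,\ y,\ u_1,\dots,u_i\quad\text{are }\mathbb Q\text{-linearly independent modulo constants.} \tag{9}
$$

The case $i=0$ has just been shown. Assume (9) for some $i$. Ax's theorem gives

$$
\operatorname{td}_{\mathbb C}T_i(x,v,J)\ge2m+i+1,
$$

so $\operatorname{td}_{T_i}T_i(x,v,J)\ge2m$. Since $\operatorname{td}_{\mathbb R}K=m$, the $x_e$ together with any transcendence basis of $K$ are algebraically independent over $T_i$. Every nonconstant element of $K$ belongs to some transcendence basis. We obtain:

$(*)$ The $x_e$ are algebraically independent over $T_i$, and no nonconstant element of $K$ is algebraic over $T_i$.

Suppose that (9) fails for $i+1$. Then there is a relation

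$$
a^\top x+d^\top y=\sum_{k\le i+1}c_ku_k+\text{constant}
$$

with integer coefficients and $c_{i+1}\ne0$. If $a=d=0$, then both $u_{i+1}$ and $e^{u_{i+1}}$ are algebraic over $T_i$, which we have excluded. So $(a,d)\ne0$.

If $u_{i+1}$ is algebraic over $T_i$, then so is $(a+(p-1)d)^\top x$. If $e^{u_{i+1}}$ is algebraic over $T_i$, then so is the nonconstant monomial $v^aJ^d\in K$. Either conclusion contradicts $(*)$, which completes the induction.

Thus $(*)$ holds for the last field of every tower, and no nonconstant element of $K$ is elementary. By Lemmas A.4 and A.5(b), each $v_e$ is such an element. So is $\mathcal C_p^p=\sum_eP_e$, because the $m$ functions $P_e$ are algebraically independent by Lemma A.1. Finally, if $\mathcal C_p$ were elementary, then $\mathcal C_p^p=\exp(p\log\mathcal C_p)$ would be elementary too. □
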